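# Which Marginal Penalties Make Fused Unbalanced Gromov–Wasserstein a Metric?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fused Unbalanced Gromov–Wasserstein (FUGW) problem compares structured objects of different total mass by penalizing the marginals of a plan with a tensorized $\phi$-divergence. For one such penalty, which gives the Fused Partial Gromov–Wasserstein (FPGW) problem, Bai et al. proved a relaxed triangle inequality, and the exact one when the loss has exponent $q=1$. We settle the metric question for all convex entropy functions $\phi$. We give necessary and sufficient conditions for FUGW to be a semi-metric, for some root of it to be a metric, and for its $q$-th root to be a metric for all large $q$. We also show that FPGW with $q=1$ is the only member of the family that is a metric without taking a root. For example, the $\chi^2$ penalty has a metric root, the Hellinger and Jensen–Shannon penalties give semi-metrics with no metric root, and the reverse Kullback–Leibler penalty satisfies no relaxed triangle inequality.

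## 1 Introduction

Attributed graphs, meshes and point clouds carry two kinds of information: a feature at each point, and distances between points. Nearest-neighbor search and clustering of such objects need a dissimilarity that uses both, and their guarantees usually depend on an exact or relaxed triangle inequality.

For objects of equal mass, the Gromov–Wasserstein (GW) distance [3] has a fused version [4], which Bauer, Mémoli, Needham and Nishino [5] showed to be a metric. For unequal masses, Séjourné, Vialard and Peyré [6] introduced tensorized marginal penalties, and Thual et al. [7] added features. The unbalanced divergence of [6] is definite and dominates a conic GW cost that yields a metric in several cases; see also [8]. Other metrics for unbalanced or partial comparison use different functionals [9, 10].

The results closest to ours concern the partial penalty. Without features, the $q$-th root of the cost is a metric [2]. With features, Bai et al. [1, Theorem 3.1] prove a triangle inequality with constant $2^{q-1}$, and they leave the metric property of FUGW open. The analogous question for divergences on a fixed space is classical [11], and De Ponti [12] studies it for the pointwise costs of entropy-transport problems.

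Our contributions are the following.

- We extend the semi-metric theorem of [1] to the exact class of penalties for which FUGW is a semi-metric. No smoothness, symmetry or growth assumption is made on $\phi$.
- We determine when some root is a true metric, when the $q$-th root is a metric for large $q$, and when no root is needed. The necessity proofs use objects with at most four points.
- We determine when the problem can be restricted to partial plans, either exactly or up to a constant factor.

## 2 Background: Gromov–Wasserstein Problems

Fix a metric space $(\mathcal F,d_{\mathcal F})$ of features, exponents $q,r\ge1$, and weights $\omega_1\ge0$, $\omega_2>0$. A *structured object* $\mathbb X=(X,d_X,\mu,F_X)$ consists of a nonempty compact metric space, a finite Borel measure with full support, and a continuous map $F_X:X\to\mathcal F$. In [1], $F_X$ is the inclusion $X\subset\mathbb R^d$.

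We write $\mathbb X\sim\mathbb Y$ if there is a measure-preserving isometry of $X$ onto $Y$ which, when $\omega_1>0$, also preserves features. The transport cost of a plan $\gamma\in\mathcal M_+(X\times Y)$ is

$$T(\gamma)=\omega_1\int d_{\mathcal F}(F_X(x),F_Y(y))^q\,d\gamma+\omega_2\iint|d_X^r(x,x')-d_Y^r(y,y')|^q\,d\gamma^{\otimes2}.$$

### 2.1 Fused Unbalanced Gromov–Wasserstein problem

An *entropy function* is a convex, lower semicontinuous $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$. Let $\phi'_\infty=\lim_{z\to\infty}\phi(z)/z$. With the convention $0\cdot\infty=0$, define

$$P(u,v)=v\phi(u/v)\ \ (v>0),\qquad P(u,0)=u\phi'_\infty,\qquad D_\phi(u\xi\,\|\,v\xi)=\int P(u,v)\,d\xi,$$

where $\xi$ is any dominating measure. Writing $\gamma_1,\gamma_2$ for the marginals of $\gamma$, the FUGW problem is

$$U_\phi(\mathbb X,\mathbb Y)=\inf_{\gamma\in\mathcal M_+(X\times Y)}\mathcal L(\gamma),\qquad \mathcal L(\gamma)=T(\gamma)+D_\phi(\gamma_1^{\otimes2}\|\mu^{\otimes2})+D_\phi(\gamma_2^{\otimes2}\|\nu^{\otimes2}).\tag{1}$$

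The usual penalty weight $\lambda>0$ is absorbed into $\phi$. The function $U_\phi$ is symmetric and invariant under $\sim$. We call it a *semi-metric* if it is finite, vanishes exactly on equivalent pairs, and satisfies

$$U_\phi(\mathbb X,\mathbb Z)\le\kappa\big(U_\phi(\mathbb X,\mathbb Y)+U_\phi(\mathbb Y,\mathbb Z)\big)\tag{2}$$

for some $\kappa\ge1$ independent of the objects. Metrics are understood modulo $\sim$.

### 2.2 Fused Partial Gromov–Wasserstein problem

Let $U_\phi^\le$ be the infimum of $\mathcal L$ over the partial plans $\Gamma_\le(\mu,\nu)=\{\gamma:\gamma_1\le\mu,\ \gamma_2\le\nu\}$. Let $\phi_{\rm PTV}(z)=1-z$ for $z\le1$ and $\phi_{\rm PTV}(z)=\infty$ for $z>1$. For $\phi=\lambda\phi_{\rm PTV}$, problem (1) becomes

$$FPGW(\mathbb X,\mathbb Y)=\inf_{\gamma\in\Gamma_\le(\mu,\nu)}T(\gamma)+\lambda(|\mu|^2+|\nu|^2-2|\gamma|^2).\tag{3}$$

This is the functional whose metric property is proved in [1, Appendix D]. Statement (1) of [1, Theorem 3.1] identifies it with the total variation case $\phi(z)=\lambda|1-z|$. The two problems are in fact different (Remark C.1), so we treat them as separate penalties.

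## 3 Classification of the Marginal Penalties

The answer depends on two scalar functions:

$$\psi(t)=\min\{\phi(1-t),\phi(1+t)\}\quad(0\le t\le1),\qquad H(x,y)=\inf_{z\ge0}\{P(z,x)+P(z,y)\}.$$

For $x,y>0$, $H$ is the marginal perspective function of [12, 13]. Consider the following conditions.

- **(A1)** We have $\phi(0)<\infty$ and $\psi>0$ on $(0,1]$, and there is $\Delta$ with $\psi(2t)\le\Delta\psi(t)$ for $0<t\le1/2$.
- **(A2)** There are $K<\infty$ and $\alpha\in(0,1]$ with $H(1,x)\ge\phi(0)-Kx^\alpha$ for $0<x\le1$.
- **(A3)** There is $K<\infty$ with $\phi(1-t)\le K\phi(1+t)$ for $0<t\le1$.

Condition (A2) says that matching a point with a much lighter one saves little compared with discarding it. Condition (A3) says that removing mass costs at most a constant times as much as adding it.

**Theorem 3.1.** *Let $\phi$ be an entropy function.*

**(1)** *Assume (A1). Then $U_\phi^\le=U_\phi$ for all pairs of objects if and only if $\phi=\infty$ on $(1,\infty)$. Moreover, $U_\phi^\le$ is bounded by a constant multiple of $U_\phi$ if and only if (A3) holds.*

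**(2)** *Assume (A1). Both infima are finite and attained, and $U_\phi(\mathbb X,\mathbb Y)=0$ if and only if $\mathbb X\sim\mathbb Y$.*

**(3)** *The following hold, where $s\ge1$ and $s_\phi<\infty$ depends only on $\phi$.*

- **(a)** *$U_\phi$ is a semi-metric if and only if (A1) holds.*
- **(b)** *$U_\phi^{1/s}$ is a metric for some $s$ if and only if (A1) and (A2) hold. In that case every $s\ge q+s_\phi$ works.*
- **(c)** *If (A1)–(A3) hold, then $U_\phi^{1/s}$ is a metric for every $s\ge\max\{q,s_\phi\}$. Conversely, if $U_\phi^{1/s}$ is a metric, then $s\ge q$, and $s=q$ forces (A1)–(A3).*
- **(d)** *$U_\phi$ itself is a metric if and only if $q=1$ and $\phi=\lambda\phi_{\rm PTV}$ for some $\lambda>0$. For this penalty and any $q\ge1$, $U_\phi^{1/s}$ is a metric exactly when $s\ge q$.*

By (c), the $q$-th root is a metric for some $q$ if and only if it is a metric for all large $q$, and this happens exactly under (A1)–(A3).

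Statement (2) follows the argument of [6, Propositions 3 and 4]. The sufficiency in (d), which implies the inequality of [1] with constant $2^{q-1}$, is a routine extension of [2, 5]. The main content of the theorem is the classification.

### 3.1 Outline of the proof

Two optimal plans generally have different marginals on their common object, so they must be reweighted before they are composed. The weights are chosen point by point, but the penalty is paid on pairs of points, and it may be infinite arbitrarily close to $1$.

Two estimates handle this. Lemma B.2 shows that the penalty on pairs controls the mass discrepancy at single points, although an excess at one point can cancel a deficit at another. Proposition D.1 then moves the weight of each point in the direction that is cheap at the scale of its own discrepancy. For a pair, either the point of larger scale decides the direction, or the scales are comparable and the direction of either point is affordable. Complete proofs are in the appendices.

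## 4 Applications to Standard Penalties

Let $\phi_\beta(z)=\frac{z^\beta-\beta z+\beta-1}{\beta(\beta-1)}$. Its limits at $\beta=1$ and $\beta=0$ are the Kullback–Leibler (KL) and reverse KL entropies. Theorem 3.1 gives the following table, in which every level of the classification occurs.

| Penalty | Semi-metric | Some root is a metric | $q$-th root is a metric for large $q$ | Metric for $q=1$ |
|---|---|---|---|---|
| $\phi_{\rm PTV}$ | yes | yes | yes | yes |
| $\lvert1-z\rvert^\beta$ and $\phi_\beta$, $\beta\ge1$ (total variation, KL, $\chi^2$) | yes | yes | yes | no |
| $(1-z)_++(z-1)_+^2$ | yes | yes | no | no |
| $\phi_\beta$, $0<\beta<1$ (Hellinger); Jensen–Shannon | yes | no | no | no |
| $\phi_\beta$, $\beta\le0$ (reverse KL, Neyman $\chi^2$) | no | no | no | no |

**Conditions (A1) and (A3).** In the last row $\phi(0)=\infty$. In the other rows $\phi(0)<\infty$ and $\psi$ is comparable to a power of $t$, so (A1) holds. Condition (A3) holds in the first two rows and fails in the third, by inspection.

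**Condition (A2).** We have $H(1,x)=1-x$ for $\phi_{\rm PTV}$ and total variation, and $H(1,x)=(1-\sqrt x)^2$ for KL. The remaining penalties in rows two and three are superlinear and have a finite slope $-k$ at $0$. Adding the bounds $\phi(z)\ge\phi(0)-kz$ and $P(z,x)\ge kz-Kx$ gives (A2).

In row four, $\phi'(0)=-\infty$ and $\phi'_\infty<\infty$. Hence

$$\limsup_{x\to0}H(1,x)\le\inf_z\{\phi(z)+z\phi'_\infty\}<\phi(0),$$

and (A2) fails.

For the Hellinger and reverse KL penalties, $\sqrt H$ is a metric on $(0,\infty)$ [12, Theorem 2]. The table therefore cannot be read off from the triangle inequality for one-point objects.

## 5 Summary

Three scalar conditions on $\phi$ decide whether FUGW is a semi-metric, whether it has a metric root, and whether its $q$-th root is a metric for large $q$. The partial penalty is the only one that can give a metric without a root. We have not optimized $s_\phi$, so for a general penalty satisfying (A1)–(A3) the least admissible exponent is identified only when $q\ge s_\phi$.

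## A Notation and Abbreviations

- We write $U=U_\phi$ and $U^\le=U^\le_\phi$. The total mass of $\mu$ is $|\mu|$.
- The constants in $\lesssim$ depend only on $\phi$.
- If $u$ is a function on $\Omega$, then on $\Omega^2$ the symbols $u$ and $u'$ denote its values at the first and second point.
- On a measure space $(\Omega,\xi)$, we set $\|u\|=\int u\,d\xi$ and $E(u,v)=\iint P(uu',vv')\,d\xi^{\otimes2}$.
- All finite test objects carry the same constant feature. We specify them through $d^r$, which may be any metric because the $r$-th root of a metric is a metric.
- $[u]$ is the one-point object of mass $u$, and $[u,v;l]$ is the two-point object with masses $u,v$ and $d^r=l$. In particular, $U([\sqrt x],[\sqrt y])=H(x,y)$.

## B Tensorized Divergences and Unbalanced Plans

We use the following standard facts [13, Section 2]. The function $P$ is lower semicontinuous, convex and $1$-homogeneous, hence subadditive. The divergence $D_\phi$ is weakly lower semicontinuous. It does not increase when both measures are pushed forward by the same map (data processing). In particular,

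$$P(u,v)\ge\phi(1+u-v)\ge\psi(|u-v|)\qquad(u,v\in[0,1]),\tag{4}$$

$$\mathcal L(\gamma)\ge P(|\gamma|^2,|\mu|^2).\tag{5}$$

If $\phi(2)>0$, then (5) shows that plans of bounded cost have bounded mass.

By convexity, $\psi(t)/t$ is nondecreasing. Under (A1), with $p=\log_2\Delta$,

$$\psi(t)\le\Delta\tau^{-p}\psi(\tau t)\qquad(0<\tau\le1,\ 0\le t\le1).\tag{6}$$

### B.1 Lifting two plans to one space

Let $\mathbb X,\mathbb Y,\mathbb Z$ have measures $\mu,\nu,\sigma$. The next lemma is a variant of the gluing of semi-couplings [8, 14].

**Lemma B.1.** *Let $\gamma\in\mathcal M_+(X\times Y)$ and $\pi\in\mathcal M_+(Y\times Z)$. There are a finite measure $\xi$ on $\Omega=X\times Y\times Z$ and Borel functions $a,f,b,g,c\ge0$ with $\max\{a,f,b,g,c\}=1$ such that:*

- *the $X$-marginal of $a\xi$ is $\mu$, the $Y$-marginal of $b\xi$ is $\nu$, and the $Z$-marginal of $c\xi$ is $\sigma$;*
- *the $(X,Y)$-marginal of $f\xi$ is $\gamma$, and the $(Y,Z)$-marginal of $g\xi$ is $\pi$;*
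- *$\mathcal L(\gamma)=T(\gamma)+A$ and $\mathcal L(\pi)=T(\pi)+B$, where*

$$A=E(f,a)+E(f,b),\qquad B=E(g,b)+E(g,c).$$

*Proof.* Disintegrate $\gamma$ and $\pi$ over $Y$, with probability kernels $\gamma_y,\pi_y$ defined for every $y$. Integrating $\gamma_y\otimes\delta_y\otimes\pi_y$ against $\gamma_2$, $\nu$ and $\pi_1$ gives measures $m_f,m_b,m_g$ on $\Omega$.

Disintegrate $m_f$ over $X$ and integrate the resulting kernel against $\mu$ to obtain $m_a$. Obtain $m_c$ from $m_g$ and $\sigma$ in the same way. Let $\xi$ be the least upper bound of these five measures, and let $a,f,b,g,c$ be their densities.

Each of the pairs $(m_f,m_a)$, $(m_f,m_b)$, $(m_g,m_b)$, $(m_g,m_c)$ is obtained from its pair of marginals by one kernel that retains the base point. This leaves relative densities unchanged, so it preserves the divergence between the tensor squares. ∎

For such a lift, define the discrepancies

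$$\delta=\max\{|f-a|,|f-b|\},\qquad\eta=\max\{|g-b|,|g-c|\}.$$

### B.2 From pairs to single points

**Lemma B.2.** *Assume (A1) and $A,B<\infty$. Then*

$$|\xi|\int\psi(\delta)\,d\xi\lesssim A+B,\qquad|\xi|\int\psi(\eta)\,d\xi\lesssim B+\sqrt{AB}.$$

*Proof.* Let $(u,v)$ be one of $(f,a)$, $(f,b)$, $(g,b)$, $(g,c)$. Put $V=\max\{u,v\}$ and $J=\int\psi(|u-v|)\,d\xi$. We first show that

$$\|V\|\,J\le6\Delta\,E(u,v).\tag{7}$$

On $\{V>0\}$, let $t=|u-v|/V$ and $\mathbb P=V\xi/\|V\|$. At each point, $(\bar u,\bar v)=(u/V,v/V)$ is of one of the two types $(1,1-t)$ and $(1-t,1)$. For two points of the same type,

$$|\bar u\bar u'-\bar v\bar v'|=1-(1-t)(1-t')\ge\max\{t,t'\}.$$

For points of opposite types, this difference equals $|t-t'|$.

Let $S$ be the set of points of one type, chosen so that $\mathbb P(S)\ge1/2$, and put $e=E(u,v)/\|V\|^2$. Homogeneity and (4) give

$$\iint\psi(|t-t'|)\,d\mathbb P^{\otimes2}\le e,\qquad\int_S\psi(t)\,d\mathbb P\le2e.$$

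Integrating $\psi(t)\le\Delta\big(\psi(|t-t'|)+\psi(t')\big)$ over $\Omega\times S$ gives $\int\psi(t)\,d\mathbb P\le6\Delta e$. Since $\psi(Vt)\le V\psi(t)$, this proves (7). Also $J\le\psi(1)\|V\|$, so (7) gives $J^2\lesssim E(u,v)$.

It remains to compare $\|V\|$ with $|\xi|$. By data processing, $E(u,v)\ge P(\|u\|^2,\|v\|^2)$. If one of the two masses is at least twice the other, then (4) bounds the right side below by $\psi(3/4)\max\{\|u\|,\|v\|\}^2$. In every case, therefore,

$$\max\{\|u\|,\|v\|\}\lesssim\min\{\|u\|,\|v\|\}+\sqrt{E(u,v)}.$$

Apply this along the chain $a,f,b,g,c$. Since $|\xi|$ is at most the sum of the five masses, we get $|\xi|\lesssim\|V\|+\sqrt{A+B}$. Hence

$$|\xi|\,J\lesssim E(u,v)+\sqrt{(A+B)E(u,v)}.$$

Summing over the first two pairs gives the first claim, and summing over the last two gives the second. ∎

### B.3 Tools for the converse statements

**Lemma B.3.** *Assume $\phi(2)>0$. Consider finite test objects with fixed masses, depending on a parameter $R$. Suppose that $d_X^r-Rk_X$ and $d_Y^r-Rk_Y$ do not depend on $R$, for some metrics $k_X,k_Y$. Call a plan $\gamma$ rigid if $k_X(x,x')=k_Y(y,y')$ holds $\gamma^{\otimes2}$-almost everywhere.*

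*The cost of a rigid plan does not depend on $R$. If plans $\gamma^R$ have bounded cost as $R\to\infty$, then they have a rigid limit point $\gamma$ with $\mathcal L(\gamma)\le\liminf_R\mathcal L(\gamma^R)$.*

*Proof.* By (5), we may pass to a convergent subsequence that realizes the lower limit. On pairs with $k_X\ne k_Y$ the loss tends to infinity, so the mass of these pairs tends to zero. On the other pairs the loss does not depend on $R$. Lower semicontinuity of $P$ finishes the proof. ∎

Note that a rigid plan is supported on a partial bijection.

**Lemma B.4.** *Assume (A1). If $\phi(1-t/5)\le K\phi(1+t)$ for all $t\in(0,1]$, then (A3) holds.*

*Proof.* We may take $K\ge1$. Since also $\phi(1-t/5)\le\phi(1-t)$, we have $\phi(1-t/5)\le K\psi(t)\le K\Delta^3\psi(t/5)$. This gives (A3) on $(0,1/5]$. On $[1/5,1]$, use $\phi(1-t)\le\phi(0)$ and $\phi(1+t)\ge\psi(1/5)>0$. ∎

## C Unbalanced Plans and Partial Plans

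Throughout this appendix we assume (A1).

### C.1 Proof of statement (1) in Theorem 3.1

**Exact restriction.** Suppose $\phi=\infty$ on $(1,\infty)$. A plan of finite cost satisfies $\gamma_1^{\otimes2}\le\mu^{\otimes2}$. Testing on sets $S\times S$ gives $\gamma_1\le\mu$, and likewise $\gamma_2\le\nu$. Thus $U=U^\le$.

Otherwise, choose $\tau\in(1,2]$ with $\phi(\tau^2)<\infty$. Let $\mathbb X=[2,m;R]$ and $\mathbb Y=[1,2m;R]$. The diagonal plan with masses $(1,zm)$ has cost

$$\Lambda(z)=4\phi(1/4)+8m\,\phi(z/2)+m^2\big(\phi(z^2)+4\phi(z^2/4)\big).$$

Since $\phi$ is strictly decreasing on $[0,1]$, we have $\Lambda(\tau)<\Lambda(1)$ for small $m$.

A rigid partial plan is diagonal or antidiagonal. A diagonal one has masses at most $(1,m)$, so it costs at least $\Lambda(1)$. An antidiagonal one has total mass at most $3m$, so by (5) it costs at least $4\phi(9m^2/4)$ when $m$ is small. As $m\to0$, this tends to $4\phi(0)>4\phi(1/4)$, so it exceeds $\Lambda(1)$ for small $m$.

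Fix such an $m$. Lemma B.3 gives $\liminf_RU^\le\ge\Lambda(1)$, whereas $U\le\Lambda(\tau)<\Lambda(1)$ for all $R$.

**Remark C.1.** For $\phi(z)=|1-z|$ we have $\Lambda(2)=3+3m^2$ and $\Lambda(1)=3+4m+3m^2$. So the total variation problem differs from (3). The gap persists when $X=Y\subset\mathbb R^d$ and the features are the points themselves, since diagonal plans then have no feature cost.

**Restriction up to a constant.** Assume (A3), and let $\gamma$ have finite cost. Apply Lemma B.1 with $\mathbb Z=\mathbb Y$ and $\pi$ the diagonal coupling. Then $B=0$, so $b=g=c$ and $\max\{a,f,b\}=1$ almost everywhere.

Put $h=\min\{a,f,b\}\ge1-2\delta$. The $(X,Y)$-marginal $\tilde\gamma$ of $h\xi$ is a partial plan with $\tilde\gamma\le\gamma$. By (A3) and (A1),

$$P(hh',aa')+P(hh',bb')\le2\phi(hh')\lesssim\psi(1-hh')\lesssim\psi(\delta)+\psi(\delta').$$

Data processing and Lemma B.2 now give $\mathcal L(\tilde\gamma)\lesssim\mathcal L(\gamma)$.

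Conversely, for the objects $[1]$ and $[\sqrt{1+t}]$ with $0<t\le1$, we have $U\le\phi(1+t)$ and $U^\le\ge\phi(1/(1+t))\ge\phi(1-t/5)$. A bound $U^\le\le KU$ therefore implies (A3), by Lemma B.4. ∎

### C.2 Proof of statement (2) in Theorem 3.1

The zero plan has finite cost $\phi(0)(|\mu|^2+|\nu|^2)$. By (5), minimizing sequences have bounded mass, so they have weakly convergent subsequences. The map $\gamma\mapsto\gamma^{\otimes2}$ is weakly continuous, so $\mathcal L$ is lower semicontinuous. The set $\Gamma_\le(\mu,\nu)$ is closed. Hence both infima are attained.

Suppose $\mathcal L(\gamma)=0$. Since $P(u,v)=0$ only when $u=v$, the marginals of $\gamma$ are $\mu$ and $\nu$. By continuity, $d_X(x,x')=d_Y(y,y')$ on $(\operatorname{supp}\gamma)^2$. If $\omega_1>0$, the features also agree on $\operatorname{supp}\gamma$. This support projects onto both $X$ and $Y$, so it is the graph of an isometry realizing $\mathbb X\sim\mathbb Y$. The converse is immediate. ∎

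## D Metric Property of FUGW

### D.1 The gluing estimate

We work in the setting of Lemma B.1, with $A,B<\infty$. Let $\alpha$ be the exponent in (A2), or $\alpha=1$ if (A2) fails. For $0<\epsilon\le1/2$, put

$$M=\big((1-\epsilon)f^{-\alpha}+\epsilon g^{-\alpha}\big)^{-1/\alpha},$$

with $M=0$ where $fg=0$.

**Proposition D.1.** *Assume (A1). For each $0<\epsilon\le1/2$ there is a Borel function $h\ge0$ with the following properties.*

1. *$h\le(1-\epsilon)^{-1}f$ and $h\le\epsilon^{-1/\alpha}g$.*
2. *If $\epsilon=1/2$, then $E(h,a)+E(h,c)\lesssim A+B$.*
3. *If (A2) holds, then $E(h,a)+E(h,c)\le(1-\epsilon)^{-N}A+\epsilon^{-N}B$, where $N$ depends only on $\phi$.*
4. *If (A3) holds, then $h\le M$.*

*Proof.* **Step 1. Construction.** Define the scale $\rho=\max\{\delta,\eta/\epsilon\}$, and call a point *regular* if $\rho\le10^{-3}$. By (6),

$$\psi(\min\{\rho,1\})\lesssim G:=\psi(\delta)+\epsilon^{-p}\psi(\eta).\tag{8}$$

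In particular, $1\lesssim G$ at irregular points.

At a regular point, all five densities lie in $[1-3\rho,1]$, and

$$|\log(c/b)|\le3\epsilon\rho.\tag{9}$$

There we choose a sign $j\in\{-1,1\}$ such that

$$\phi(1+64j\rho)\lesssim\psi(\rho).\tag{10}$$

If (A3) holds, we always take $j=-1$. Otherwise we take the sign that attains the minimum defining $\psi(64\rho)$, with $j=-1$ in case of a tie. In both cases (10) follows from (6).

Set $h=\theta f$, where

$$\theta=\begin{cases}\exp(9j\epsilon\rho)&\text{at regular points},\\ e^{-\epsilon}\min\{1,\ c/b,\ M/f\}&\text{at irregular points}.\end{cases}$$

A ratio with zero denominator is omitted from the minimum.

At irregular points, $h\le f$ and $h\le M\le\epsilon^{-1/\alpha}g$. At regular points, $h\le e^\epsilon f\le(1-\epsilon)^{-1}f$ and $h\le2g\le\epsilon^{-1/\alpha}g$. This proves property 1.

Since $\alpha\le1$, $M$ is at least the weighted harmonic mean of $f$ and $g$. At a regular point this gives

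$$M\ge\frac f{1+\epsilon(f/g-1)}\ge fe^{-2\epsilon\rho}.$$

So $h\le M$ when $j=-1$, which proves property 4.

It remains to compare the following functions on $\Omega^2$:

$$Q=P(ff',aa')+P(ff',bb'),\qquad\tilde Q=P(hh',aa')+P(hh',cc').$$

Their integrals are $A$ and $E(h,a)+E(h,c)$. We discard the null set where $Q=\infty$.

**Step 2. Both points are regular.** By symmetry, assume $\rho'\le\rho$. If $\rho=0$, then $\tilde Q=Q=0$, so assume $\rho>0$. Let $(x,y)$ be either of the pairs

$$\Big(\frac{ff'}{aa'},\frac{hh'}{aa'}\Big),\qquad\Big(\frac{ff'}{bb'},\frac{hh'}{cc'}\Big).$$

Then $|\log x|\le3\rho$, and by (9),

$$\log(y/x)=\epsilon(j\beta\rho+j'\beta'\rho')\quad\text{for some }\beta,\beta'\in[6,12].$$

Hence $|\log y|\le15\rho$. It follows that $x,y\in[1-16\rho,1+16\rho]$ and $|y-x|\le25\epsilon\rho$.

Suppose $y\ne x$, and let $j_*$ be the sign of $y-x$. Either $j_*=j$, or else $j_*=j'$ and $\rho'>\rho/2$. In both cases, (10) and the monotonicity of $\phi$ on each side of $1$ give

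$$\phi(1+32j_*\rho)\lesssim\psi(\rho).$$

The number $y$ is a convex combination of $x$ and $1+32j_*\rho$, with weight at most $25\epsilon/16$ on the latter. Therefore $\phi(y)-\phi(x)\lesssim\epsilon\psi(\rho)$, and this bound is trivial if $y=x$.

By (9), we also have $cc'\le(1+\epsilon)bb'$. Multiply the bounds for the two pairs by $aa'$ and $cc'$, respectively, and use (8). This gives

$$\tilde Q-(1+\epsilon)Q\lesssim\epsilon(G+G').\tag{11}$$

**Step 3. At least one point is irregular.** At irregular points, $\theta\le e^{-\epsilon}$ and $\theta b\le e^{-\epsilon}c$. At regular points, $\theta\le e^\epsilon$ and $\theta b\le e^\epsilon c$. So $\Theta=\theta\theta'$ satisfies $\Theta\le1$ and $\Theta bb'\le cc'$. By subadditivity,

$$P(hh',aa')\le\Theta P(ff',aa')+\phi(0)(1-\Theta)aa',$$

$$P(hh',cc')\le\Theta P(ff',bb')+\phi(0)(cc'-\Theta bb').$$

Adding these, we obtain

$$\tilde Q-Q\le(1-\Theta)\big[\phi(0)(aa'+bb')-Q\big]+\phi(0)(cc'-bb').\tag{12}$$

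The right side is at most $3\phi(0)\lesssim G+G'$. Together with (11) and Lemma B.2, this proves property 2.

**Step 4. The improvement under (A2).** For $x,y\in[0,1]$ and $z\ge0$, we claim that

$$\phi(0)(x+y)-P(z,x)-P(z,y)\lesssim y^\alpha.$$

If $x\le y$, the left side is at most $2\phi(0)y$. If $0<y<x$, apply (A2) to $H(x,y)=xH(1,y/x)$. The case $y=0$ follows because $P(z,y)\to P(z,0)$ as $y\to0$.

The bracket in (12) is therefore $\lesssim(bb')^\alpha$. Next we show that, at every point,

$$(1-\theta)_+\,b^\alpha\lesssim\epsilon+\eta^\alpha.\tag{13}$$

This is clear at regular points. It is also clear where $g\le b/2$, since there $b\le2\eta$, and where $b=0$. At the remaining points,

$$1-\theta\le\epsilon+(1-c/b)_++(1-M/f)_+,$$

with the last term omitted if $f=0$. For the second term, $(1-c/b)_+b^\alpha\le|b-c|^\alpha\le(2\eta)^\alpha$. For the third, Bernoulli's inequality gives

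$$M/f=\big(1+\epsilon((f/g)^\alpha-1)\big)^{-1/\alpha}\ge1-\frac\epsilon\alpha(f/g)^\alpha.$$

Since $(f/g)^\alpha b^\alpha\le2$, this proves (13).

Now use $1-\Theta\le(1-\theta)_++(1-\theta')_+$ and $|cc'-bb'|\le2\eta+2\eta'$ in (12). For pairs with an irregular point, we get

$$\tilde Q-Q\lesssim\epsilon+\eta^\alpha+\eta'^\alpha.$$

For these pairs $\epsilon\lesssim\epsilon(G+G')$. By (6), we also have

$$\eta^\alpha\le\epsilon+\mathbf 1_{\{\eta>\epsilon^{1/\alpha}\}}\lesssim\epsilon+\epsilon^{-p/\alpha}\psi(\eta).$$

Combining this with (11), we obtain for almost every pair

$$\tilde Q-(1+\epsilon)Q\lesssim\epsilon\big(\psi(\delta)+\psi(\delta')\big)+\epsilon^{-p/\alpha}\big(\psi(\eta)+\psi(\eta')\big).$$

Integrate, apply Lemma B.2, and use $\epsilon^{-p/\alpha}\sqrt{AB}\le\epsilon A+\epsilon^{-1-2p/\alpha}B$. This gives

$$E(h,a)+E(h,c)\le(1+K_0\epsilon)A+K_0\epsilon^{-1-2p/\alpha}B,$$

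where $K_0\ge1$ depends only on $\phi$. Since $\epsilon\le1/2$, property 3 holds with $N=K_0+1+2p/\alpha$. ∎

### D.2 Proof of statement (3) in Theorem 3.1: sufficiency

By statement (2), only the triangle inequalities remain. Take optimal plans $\gamma$ for $(\mathbb X,\mathbb Y)$ and $\pi$ for $(\mathbb Y,\mathbb Z)$, and lift them by Lemma B.1. Given $h$, let $\zeta$ be the $(X,Z)$-marginal of $h\xi$. By data processing,

$$U(\mathbb X,\mathbb Z)\le T(\zeta)+E(h,a)+E(h,c).\tag{14}$$

We use the elementary inequality

$$(u+v)^q\le p_1^{1-s}u^q+p_2^{1-s}v^q\qquad(u,v\ge0,\ p_1,p_2>0,\ p_1+p_2\le1,\ s\ge q).\tag{15}$$

We apply it with $u,v$ the two feature distances along a triple $(x,y,z)$, or the two distortions along a pair of triples.

To show that $U^{1/s}$ is a metric, it suffices to prove

$$U(\mathbb X,\mathbb Z)\le(1-\epsilon)^{1-s}U(\mathbb X,\mathbb Y)+\epsilon^{1-s}U(\mathbb Y,\mathbb Z)\qquad(0<\epsilon\le1/2).\tag{16}$$

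Indeed, by symmetry we may assume $v:=U(\mathbb Y,\mathbb Z)^{1/s}\le u:=U(\mathbb X,\mathbb Y)^{1/s}$. The case $v=0$ is trivial. Otherwise, the choice $\epsilon=v/(u+v)$ makes the right side of (16) equal to $(u+v)^s$.

**(a) and (b).** Take $h$ from Proposition D.1. Property 1, together with (15) for $s=q$ and $(p_1,p_2)=(1-\epsilon,\epsilon)$, gives

$$T(\zeta)\le(1-\epsilon)^{-1-q}\,T(\gamma)+\epsilon^{1-q-2/\alpha}\,T(\pi).$$

For $\epsilon=1/2$, property 2 and (14) yield (2). Under (A2), set

$$s_\phi=1+\max\{N,2/\alpha\}.$$

Property 3 and (14) then yield (16) for every $s\ge q+s_\phi$.

**(c).** Let $s\ge\max\{q,s_\phi\}$ and $\beta=1/(s-1)\le\alpha/2$. Where $h>0$, property 4 says that

$$(1-\epsilon)(h/f)^\alpha+\epsilon(h/g)^\alpha\le1.$$

By Jensen's inequality, the same holds with $\alpha$ replaced by $\beta$ or by $2\beta$. The Cauchy–Schwarz inequality then gives, where $hh'>0$,

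$$(1-\epsilon)\Big(\frac{hh'}{ff'}\Big)^\beta+\epsilon\Big(\frac{hh'}{gg'}\Big)^\beta\le1.$$

Taking these two summands as $p_1,p_2$ in (15), we obtain

$$hh'(u+v)^q\le(1-\epsilon)^{1-s}ff'u^q+\epsilon^{1-s}gg'v^q.$$

The same argument with $h,f,g$ in place of $hh',ff',gg'$ handles the feature term. Hence

$$T(\zeta)\le(1-\epsilon)^{1-s}T(\gamma)+\epsilon^{1-s}T(\pi),$$

and (16) follows from property 3 and (14).

**(d).** Let $\phi=\lambda\phi_{\rm PTV}$. Then $f\le\min\{a,b\}$ and $g\le\min\{b,c\}$ almost everywhere, and $E(u,v)=\lambda(\|v\|^2-\|u\|^2)$ whenever $u\le v$.

Take $h=fg/b\le\min\{f,g\}$, with $h=0$ where $b=0$. From $(bb'-ff')(bb'-gg')\ge0$ we get $hh'\ge ff'+gg'-bb'$. Integration gives $E(h,a)+E(h,c)\le A+B$. With (14) and (15), this proves (16) for every $s\ge q$. ∎

### D.3 Proof of statement (3) in Theorem 3.1: necessity

**Step 1. A semi-metric satisfies (A1).** One-point objects show that $H$ is finite on $(0,\infty)^2$ and satisfies (2). They also give $\phi(x)\ge H(1,x)>0$ for positive $x\ne1$. Thus $\psi>0$ on $(0,1]$.

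Suppose that $\phi(0)=\infty$. Put $y=1/(2\kappa)$. By (2) and homogeneity,

$$H(1,y^{n+1})\le\kappa H(1,y)+\tfrac12H(1,y^n).$$

So $H(1,y^n)$ is bounded, and there are $z_n$ for which $\phi(z_n)+P(z_n,y^n)$ is bounded. The $z_n$ are bounded, and a limit point $z$ satisfies $\phi(z)+P(z,0)<\infty$. This forces $z>0$ and $\phi'_\infty<\infty$.

For $R\ge1$, let

$$\mathbb X=[1,1;R],\qquad\mathbb Y=[1,R^{-q};R],\qquad\mathbb Z=[1].$$

We have $P(u,v)\le u\phi'_\infty$ whenever $u\ge v$. The diagonal plan with masses $(1,1)$ therefore gives $U(\mathbb X,\mathbb Y)\le4\phi'_\infty$. Sending the measure of $\mathbb Y$ to the single point gives $U(\mathbb Y,\mathbb Z)\le2\omega_2+4\phi'_\infty$.

By (2), $U(\mathbb X,\mathbb Z)$ stays bounded as $R\to\infty$. But a rigid plan misses a point of $X$, so it costs at least $3\phi(0)=\infty$. This contradicts Lemma B.3. Hence $\phi(0)<\infty$.

For the doubling condition, let $t\le1/8$. Subadditivity gives $H(x,x+t)\le\psi(t)$ for $x\ge1$. Three rounds of (2) then give $H(1,1+8t)\le8\kappa^3\psi(t)$.

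The infimum defining $H(1,1+8t)$ can be restricted to $z\in[1,1+8t]\subset[1,2]$. Such a $z$ is at distance at least $4t$ from one endpoint. By (4) and homogeneity, $H(1,1+8t)\ge2\psi(2t)$. This proves doubling for $t\le1/8$. For $1/8\le t\le1/2$, use $\psi(2t)\le\phi(0)$ and $\psi(t)\ge\psi(1/8)$.

In the remaining steps we assume that $U^{1/s}$ is a metric. Then (2) holds with $\kappa=2^{s-1}$, so (A1) holds.

**Step 2. Condition (A2) holds.** For $0<x\le1$, let

$$\mathbb X=[1,1;R],\qquad\mathbb Y=[\sqrt x,\sqrt x;R],\qquad\mathbb Z=[\sqrt x].$$

Diagonal plans with equal masses give $U(\mathbb X,\mathbb Y)\le4H(1,x)$. The zero plan gives $U(\mathbb Y,\mathbb Z)\le5\phi(0)x$. A rigid plan for $(\mathbb X,\mathbb Z)$ uses at most one point of $X$, so it costs at least $3\phi(0)+H(1,x)$.

By Lemma B.3 and the triangle inequality,

$$3\phi(0)+H(1,x)\le\Big((4H(1,x))^{1/s}+(5\phi(0)x)^{1/s}\Big)^s\le4H(1,x)+Kx^{1/s}.$$

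The last bound follows from the mean value theorem and $H(1,x)\le\phi(0)$, with $K$ depending only on $s$ and $\phi(0)$. This is (A2) with $\alpha=1/s$.

**Step 3. We have $s\ge q$, and $s=q$ forces (A3).** Let $t\in[0,1]$, $l>0$ and $w=\omega_2l^q/2$. Take

$$\mathbb X=\big[\tfrac12\sqrt{1+t},\tfrac12\sqrt{1+t};2l\big],\qquad\mathbb Y=\big[\tfrac12,\tfrac12;l\big],\qquad\mathbb Z=[1].$$

Use the diagonal plan carrying the measure of $\mathbb X$, and the coupling of $\mathbb Y$ with $\mathbb Z$. They give

$$U(\mathbb X,\mathbb Y)\le(1+t)w+\phi(1+t),\qquad U(\mathbb Y,\mathbb Z)\le w.$$

For a plan between $\mathbb X$ and $\mathbb Z$, write the product of its two masses as $z(1+t)/4$. Keeping only the transport cost and the off-diagonal penalty on $X$ gives

$$U(\mathbb X,\mathbb Z)\ge(1+t)\inf_{z\ge0}\big\{2^qwz+\tfrac12\phi(z)\big\}.\tag{17}$$

First take $t=0$ and let $w\to0$. The infimum divided by $w$ tends to $2^q$, since $\phi$ is bounded away from zero on $[0,z_0]$ for each $z_0<1$. The triangle inequality gives $2^q\le2^s$, so $s\ge q$.

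Now let $s=q$. Fix $t\in(0,1]$ with $\phi(1+t)<\infty$, and choose $l$ so that $w=10\phi(1+t)/t$. Then (2), with $\kappa=2^{q-1}$, gives

$$U(\mathbb X,\mathbb Z)\le2^qw\big(1+\tfrac{11}{20}t\big).$$

Suppose that $\phi(1-t/5)\ge2^{q+2}\phi(1+t)=2^{q+1}wt/5$. By convexity, $\frac12\phi(z)\ge2^qw(1-z)$ for $z\le1-t/5$. So (17) gives

$$U(\mathbb X,\mathbb Z)\ge2^qw(1+t)(1-t/5)\ge2^qw\big(1+\tfrac35t\big),$$

a contradiction. Hence $\phi(1-t/5)\le2^{q+2}\phi(1+t)$, which is also true when $\phi(1+t)=\infty$. Lemma B.4 yields (A3).

**Step 4. The case $s=1$ forces the partial penalty.** By Step 3, $q=1$. Put $\lambda=\phi(0)$. We first use one-point objects; compare [12, Theorem 3].

For $0<x\le1$, let $y\to0$ in

$$H(1,y)\le H(1,x)+H(x,y)\le H(1,x)+\lambda(x+y).$$

By (A2), we get $H(1,x)\ge\lambda(1-x)$. Symmetry and homogeneity then give $\phi(x)\ge H(1,x)\ge\lambda|1-x|$ for all $x>0$. By convexity, $\phi(x)=\lambda(1-x)$ on $[0,1]$.

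It remains to exclude $\phi(\tau^2)<\infty$ for some $\tau>1$. Suppose such a $\tau$ exists. Let $k$ be a metric on $\{1,2,3,4\}$ whose six nonzero distances are distinct and lie in $[1,3/2]$. For $0<m<1$, let $\mathbb X$ and $\mathbb Y$ have $d^r=Rk$ and masses

$$\mu=(1,1,\tau m,\tau m),\qquad\nu=(\tau,\tau,m,m).$$

Form $\mathbb X'$ from $\mathbb X$ by adding $\lambda m/\omega_2$ to $d^r(1,2)$. Form $\mathbb Y'$ from $\mathbb Y$ by adding $\lambda/(\omega_2m)$ to $d^r(3,4)$. For large $R$ these are still metrics.

Diagonal couplings show that $U(\mathbb X',\mathbb X)$ and $U(\mathbb Y,\mathbb Y')$ are at most $2\lambda m$. The diagonal plan with masses $\mu$ gives $U(\mathbb X,\mathbb Y)\le4\lambda(\tau^2-1)+4m^2\phi(\tau^2)$. By the triangle inequality and Lemma B.3, there is a rigid plan $\gamma$ for $(\mathbb X',\mathbb Y')$ with

$$\mathcal L(\gamma)\le4\lambda(\tau^2-1)+4\lambda m+4m^2\phi(\tau^2).\tag{18}$$

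Let $u,v\in\mathbb R_+^4$ be its marginals, and put $z=\sqrt{u_1u_2u_3u_4}/m$. By rigidity, $u^{\otimes2}$ and $v^{\otimes2}$ give equal mass to each level set of $k$. Moreover,

$$T(\gamma)=2\lambda m\big(u_1u_2+u_3u_4/m^2\big)\ge4\lambda mz.$$

We bound the two penalties on each level set of $k$, using $P(x,y)\ge\lambda|x-y|$.

- The level $0$ contributes at least $\lambda\left|\sum_i\mu_i^2-\sum_i\nu_i^2\right|=2\lambda(\tau^2-1)(1-m^2)$.
- The level $k(1,2)$ contributes at least $2\lambda(\tau^2-1)$.
- The levels $k(1,3)$ and $k(2,4)$ contribute at least $4\lambda\big(|\tau m-u_1u_3|+|\tau m-u_2u_4|\big)$. This is at least $4\lambda m(\tau-z)$, because $\min\{u_1u_3,u_2u_4\}\le mz$.

Adding these bounds to the transport cost gives

$$\mathcal L(\gamma)\ge4\lambda(\tau^2-1)+4\lambda\tau m-2\lambda(\tau^2-1)m^2.$$

Since $\tau>1$, this contradicts (18) for small $m$. Thus $\phi=\lambda\phi_{\rm PTV}$, and the proof of Theorem 3.1 is complete. ∎

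**Remark D.2.** The necessity statements also hold if $\mathcal F=\mathbb R^d$ and only injective feature maps are allowed, as in [1]. One-point objects belong to that class, so $\phi(2)>0$ still follows. By (5), $U$ then depends continuously on the features of finite objects. Constant features are limits of injective ones, so every triangle inequality used above passes to the limit.
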